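\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\named}[1]{\medskip\noindent\emph{#1.}}

\begin{document}
\title{Metric Projections of Networks\\ by Repeated Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network assigns dissimilarities to some pairs of nodes, whereas a
$q$-metric space assigns distances to all pairs and constrains them on
every triple. Segarra, Carlsson, M\'emoli and Ribeiro proved that two
axioms single out one way of passing from the former to the latter, which
is to minimize the $q$-norm of the weights along a path. In this paper we
give a shorter proof of their result. Instead of verifying the triangle
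inequality and each axiom along optimal paths, we read them off the formula
of a classical operator that looks at three nodes at a time. Paths are used
only to identify the limit of its iterates, uniqueness reduces to one line
of inequalities, and all $q\in[1,\infty]$ are treated together. We also
show that neither of the two uses of the projection axiom that remain can
be avoided.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{S:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Pairwise measurements rarely come in the form of a metric. Some pairs are
never measured, and the values recorded for the others may violate the
triangle inequality. Since many algorithms for search and clustering rely
on that inequality, it is common to convert a network into a metric space
before analyzing it, and one would like to know how much freedom there is
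in doing so.

Segarra, Carlsson, M\'emoli and Ribeiro \cite{SCMR} showed that under two
mild requirements there is none. If the conversion leaves metric spaces
alone and respects maps that do not increase dissimilarities, it must
return the shortest path distance. Their theorem covers a scale of triangle
inequalities indexed by $q\in[1,\infty]$, with metrics at one end and
ultrametrics at the other.

The conclusion of this theorem is about paths, and the proof in \cite{SCMR}
argues on paths at almost every step. The hypotheses, however, mention only
pairs and triples of nodes. Our goal is a proof that stays at that level
and turns to paths only to recognize the answer.

\subsection{Related work and contributions}

Axiomatic treatments of single linkage, the case $q=\infty$, go back to
Jardine and Sibson \cite{JS} and Carlsson and M\'emoli \cite{CM}. The
statement proved here is Theorem~1 of \cite{SCMR}, together with the
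existence statement in Proposition~1 of that paper. The framework also
appears in the thesis \cite{Thesis} and has been applied to vector search
in \cite{Infinity}; we have not examined the proofs in these two works.

The closest alternative to the argument in \cite{SCMR} is due to
Culbertson, Guralnik and Stiller \cite[Prop.~23]{CGS}. For weights defined
on all pairs, they show that two functorial projections with the same image
coincide if neither increases weights. They construct such projections as
suprema, so that the formula in terms of paths needs its own proof. For
$q=1$, a maximality property of this kind is proved along paths in
\cite[Prop.~3.3]{DMV}.

The tools we use are all known. Testing an edge against a two-node network
comes from \cite{CM,SCMR}, and applying each of two projections to the
output of the other comes from \cite{CGS}. Our shortcut operator is matrix
squaring in a dioid algebra, a standard way of computing shortest paths and
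their generalizations \cite{GM,SR}, and the link between its fixed points
and the triangle inequality is well known \cite{JK}. In \cite{CMRS}, dioid
powers serve to compute clustering methods whose admissibility has been
established beforehand by other means. Our contribution is to reverse that
order. A single squaring visibly satisfies both axioms, and the axioms pass
to compositions, so the algorithm itself supplies the proof.

Section~\ref{S:networks} writes networks as matrices.
Section~\ref{S:axioms} states the axioms and observes that the shortcut
operator obeys them. Section~\ref{S:uniqueness} proves existence and
uniqueness without using any result from the literature.
Section~\ref{S:properties} lists the steps that have been removed and shows
that the remaining uses of the hypotheses are necessary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Networks and $q$-Metrics as Matrices}\label{S:networks}
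%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

As in \cite{SCMR}, a \emph{network} is a finite, connected, undirected
graph without self-loops whose edges have positive real weights. We
identify a network on the node set $V$ with the symmetric matrix
$W:V\times V\to[0,\infty]$ that holds the weights on the edges, $0$ on the
diagonal, and $\infty$ elsewhere. We write $n=|V|$, denote the collection
of networks by $\cN$, and compare matrices entrywise.

Fix $q\in[1,\infty]$. For $a,b\in[0,\infty]$ let
\begin{equation}
a\oplus b=
\begin{cases}
(a^q+b^q)^{1/q} & \text{if } q<\infty,\\
\max(a,b) & \text{if } q=\infty.
\end{cases}
\end{equation}
This operation is associative, commutative and nondecreasing in each
argument, and $0$ is its neutral element. A \emph{$q$-metric} is a network
with finite entries that satisfies the \emph{$q$-triangle inequality}
\begin{equation}\label{E:triangle}
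W(x,y)\le W(x,z)\oplus W(z,y)\quad\text{for all } x,y,z\in V.
\end{equation}
The collection of $q$-metrics is denoted by $\cM_q$. It contains every
two-node network, because \eqref{E:triangle} is automatic when two of
$x,y,z$ coincide. A \emph{$q$-metric projection} is a map
$\cP:\cN\to\cM_q$ that preserves node sets.

A \emph{path} from $x$ to $y$ with $m$ links is any sequence of nodes
$x=x_0,\dots,x_m=y$, and its \emph{length} is the $q$-norm
$W(x_0,x_1)\oplus\dots\oplus W(x_{m-1},x_m)$. Define
\begin{equation}\label{E:star}
W^*(x,y)=\text{least length of a path from $x$ to $y$}.
\end{equation}
A missing edge makes the length infinite and a pause at a node costs
nothing. Hence, \eqref{E:star} agrees with the minimum over paths along
edges used in \cite{SCMR}, and it is finite by connectedness. The
\emph{canonical projection} is $\cP^*(W)=W^*$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
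\section{Axioms and Shortcuts}\label{S:axioms}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $W$ and $W'$ be networks on $V$ and $V'$. An injection $\phi:V\to V'$
is \emph{dissimilarity-reducing}, written $\phi:W\to W'$, if
$W'(\phi(x),\phi(y))\le W(x,y)$ for all $x,y\in V$; that is, if edges go to
edges that are no heavier. When $V=V'$, the identity map is
dissimilarity-reducing exactly when $W'\le W$. A $q$-metric projection
$\cP$ is \emph{admissible} if it obeys the two axioms of \cite{SCMR}:

\named{(A1) Axiom of Projection} If $W\in\cM_q$, then $\cP(W)=W$.

\named{(A2) Axiom of Transformation} If $\phi:W\to W'$, then
$\phi:\cP(W)\to\cP(W')$.

\medskip
The most direct attempt at enforcing \eqref{E:triangle} is to replace its
left-hand side by the smallest of its right-hand sides. This defines the
\emph{shortcut operator}
\begin{equation}\label{E:shortcut}
\cS(W)(x,y)=\min_{z\in V}\; W(x,z)\oplus W(z,y).
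\end{equation}
Its output need not be a $q$-metric, but it has the properties that the
axioms ask for:

\named{(S1)} $\cS(W)\le W$, with equality if and only if $W$ satisfies
\eqref{E:triangle}.

\named{(S2)} If $\phi:W\to W'$, then $\phi:\cS(W)\to\cS(W')$.

\medskip\noindent
For (S1), take $z=x$ in \eqref{E:shortcut}, and note that the reverse
inequality $W\le\cS(W)$ is \eqref{E:triangle} itself. For (S2), the term of
$\cS(W')(\phi(x),\phi(y))$ indexed by $\phi(z)$ is at most the term of
$\cS(W)(x,y)$ indexed by $z$. The matrix $\cS(W)$ is again a network, since
it is symmetric, vanishes exactly on the diagonal, and keeps every edge of
$W$. We denote the $k$-th iterate of $\cS$ by $\cS^k$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uniqueness of the Canonical Projection}\label{S:uniqueness}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We need one fact about paths, namely the classical observation that
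repeated shortcuts find the best ones.

\begin{proposition}\label{P:iterate}
For every network $W$ and every $k\ge n$, we have $\cS^k(W)=W^*$.
\end{proposition}
\begin{IEEEproof}
A path with $2m$ links consists of a middle node and two paths with $m$
links, which can be optimized independently. By induction on $k$,
$\cS^k(W)(x,y)$ is therefore the least length of a path from $x$ to $y$
with $2^k$ links. Once $2^k\ge n$, any path can be given exactly $2^k$
links without becoming longer: cut out its cycles, then pause at its last
node.
\end{IEEEproof}

The canonical projection now inherits its properties from $\cS$.

\begin{proposition}\label{P:admissible}
The map $\cP^*$ is an admissible $q$-metric projection, and $W^*\le W$ for
every network $W$.
\end{proposition}
\begin{IEEEproof}
The network $W^*=\cS^n(W)$ has finite entries, and
$\cS(W^*)=\cS^{n+1}(W)=W^*$, so it is a $q$-metric by (S1). Iterating (S1)
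gives $W^*\le W$ and (A1). Iterating (S2) $\max(|V|,|V'|)$ times gives
(A2).
\end{IEEEproof}

Thus an admissible projection exists. The main result of \cite{SCMR} is
that there is no other.

\begin{theorem}\label{T:main}
Let $q\in[1,\infty]$. If a $q$-metric projection $\cP:\cN\to\cM_q$
satisfies (A1) and (A2), then $\cP(W)=W^*$ for every network $W$.
\end{theorem}
\begin{IEEEproof}
Let $D=\cP(W)$. Each edge of $W$, taken alone, is a two-node network. It is
fixed by $\cP$ because of (A1), so applying (A2) to its inclusion in $W$
gives $D\le W$ on that edge. At all other entries this inequality is
trivial. Since $D\le W$ and $W^*\le W$, and both $D$ and $W^*$ are
$q$-metrics,
\begin{equation}\label{E:chain}
D=D^*\le W^*=\cP(W^*)\le\cP(W)=D.
\end{equation}
The first two relations are (A1) and (A2) for $\cP^*$, and the next two are
(A1) and (A2) for $\cP$.
\end{IEEEproof}

For $q=1$, Theorem~\ref{T:main} characterizes the shortest path distance.
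For $q=\infty$, the length of a path is its heaviest link, and the theorem
characterizes single linkage.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Properties of the Proof}\label{S:properties}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof is complete. In this section we describe what it saves
(Section~\ref{Ss:economy}) and what no proof can save
(Section~\ref{Ss:necessity}).

\subsection{Economy}\label{Ss:economy}

The proof of existence and uniqueness in \cite{SCMR} contains the six path
arguments listed in Table~\ref{Tab:steps}. Those that involve the triangle
inequality are written with sums of $q$-th powers and have to be adapted
when $q=\infty$. Here, Proposition~\ref{P:iterate} is the only argument on
paths. Given that proposition, no row of the table requires a computation,
and $q=\infty$ is not a separate case.

\begin{table}[t]
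\centering
\caption{Path arguments in \cite{SCMR} and what replaces them once
Proposition~\ref{P:iterate} is known.}
\label{Tab:steps}
\begin{tabular}{@{}lll@{}}
\toprule
Claim & Argument in \cite{SCMR} & Here\\
\midrule
$W^*$ satisfies \eqref{E:triangle} & concatenate optimal paths & (S1)\\
(A1), $W^*\le W$ & use a one-link path & (S1)\\
(A1), $W\le W^*$ & apply \eqref{E:triangle} along an optimal path & (S1)\\
(A2) & map an optimal path & (S2)\\
$D\le W^*$ & apply \eqref{E:triangle} along an optimal path & \eqref{E:chain}\\
$W^*\le D$ & use a one-link path and the axioms & \eqref{E:chain}\\
\bottomrule
\end{tabular}
\end{table}

To derive Theorem~\ref{T:main} by the method of \cite{CGS}, one keeps the
two-node step and the comparison \eqref{E:chain}, constructs an admissible
projection as the supremum of the $q$-metrics below $W$, and then
identifies that supremum with $W^*$. The usual identification consists of
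the arguments in the first, second and fifth rows of the table. With
shortcuts there is no supremum to construct, and
Proposition~\ref{P:iterate} is at once the construction and the
identification.

Both earlier routes are elementary, so the saving is in the number of
separate verifications and not in the depth of the tools.

\subsection{Necessity}\label{Ss:necessity}

The proof of Theorem~\ref{T:main} uses the triangle inequality for the
output of $\cP$, and it applies (A1) to $\cP$ twice: on two-node networks
and on a $q$-metric with $n$ nodes. The triangle inequality is
indispensable, since the identity map of $\cN$ obeys both axioms. So are
the two applications of (A1), as we show next.

\begin{proposition}\label{P:necessity}
Let $q\in[1,\infty]$ and $N\ge2$. There are $q$-metric projections $\cP'$
and $\cP''$ satisfying (A2) such that:
\begin{itemize}
\item[i)] $\cP'$ fixes every $q$-metric with $n\neq2$ nodes, but differs
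from $\cP^*$ on every tree with at least two nodes;
\item[ii)] $\cP''$ fixes every $q$-metric with $n<N$ nodes, but differs
from $\cP^*$ on every network with $n\ge N$ nodes.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Positive multiples of $q$-metrics are $q$-metrics. Hence, by
Proposition~\ref{P:admissible}, the map $W\mapsto c(W)\,W^*$ is a
$q$-metric projection satisfying (A2) whenever $c:\cN\to(0,\infty)$ obeys
$c(W')\le c(W)$ for all $\phi:W\to W'$.

For i), let $c$ be $2$ on trees and $1$ on all other networks. A
dissimilarity-reducing map is injective and sends edges to edges, so if
$W'$ has no cycle then neither does $W$. This gives the condition on $c$. A
$q$-metric with $n\ge3$ nodes is a complete graph, so it has $c=1$ and is
fixed. The case $n=1$ is trivial.

For ii), let $c$ be $1$ when $n<N$ and $1/2$ otherwise. The condition on
$c$ holds because injectivity forces $|V'|\ge|V|$. In both cases the
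projection differs from $\cP^*$ wherever $c\ne1$ and $n\ge2$.
\end{IEEEproof}

Consequently, any proof that determines $\cP$ on the networks with $N$
nodes must invoke (A1) on a two-node space and on a space with at least $N$
nodes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{S:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We reproved the characterization of the canonical $q$-metric projection in
\cite{SCMR} for all connected networks and all $q\in[1,\infty]$. The axioms
were checked for a single round of shortcuts, where they are evident from
the formula, and were carried to the canonical projection by iteration. The
triangle inequality followed because the iteration stops, and uniqueness
followed from a two-node test and one line of inequalities.

\end{document}
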